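# Implicit Runge-Kutta Methods Do Not Preserve Acceleration: A Sharp Step-Size Barrier for Convex Optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A common way to design optimization algorithms is to find a rapidly convergent ordinary differential equation (ODE) and discretize it with a stable integrator. Implicit methods, and the implicit Euler method above all, are expected to keep the rate of the ODE. We prove that no Runge-Kutta method has this property in general. We construct heavy-ball equations with a linear memory term that converge at the accelerated rate $e^{-c\sqrt\mu\,t}$ on every $\mu$-strongly convex, $L$-smooth function, in every dimension. For every consistent Runge-Kutta method and every step size between $C\sqrt\mu/L$ and $c/\sqrt\mu$, the discretization of one of these equations, started at rest, diverges exponentially on such a function of five variables. All consistent general linear methods also diverge in this range. The lower endpoint is sharp for every Runge-Kutta method and corresponds to the factor $1-c\mu/L$ of gradient descent. The upper endpoint is sharp for implicit Euler, whose steps are then as ill-conditioned as the original problem.

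**INDEX TERMS** Implicit Runge-Kutta methods, general linear methods, accelerated optimization, nonlinear stability, Zames-Falb multipliers.

## I. INTRODUCTION

For a $\mu$-strongly convex function with $L$-Lipschitz gradient, gradient descent reduces the error by a factor $1-c\mu/L$ per step. Nesterov's method [2] improves this to $1-c\sqrt{\mu/L}$.

Much work has sought to explain this improvement in continuous time [4], [5]. Polyak's equation $\ddot x+2\sqrt\mu\,\dot x+\nabla f(x)=0$ [3] converges like $e^{-c\sqrt\mu\,t}$, and its suitably scaled vector field has Lipschitz constant $O(\sqrt L)$. An integrator that kept this rate with steps of order $1/\sqrt L$ would be accelerated. One would like an integrator that does so for every such ODE, so that algorithm design could be carried out entirely in continuous time.

Explicit methods achieve this only in part. Explicit Runge-Kutta methods give partial acceleration under bounds on higher derivatives [6], [7]. The discrete heavy-ball method can cycle [8], and no constant tuning makes it accelerated [9]. Further discretizations of Polyak's equation are studied in [10], [11].

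The evidence for implicit methods has been much more favorable. Implicit Euler retains the rates of the standard optimization ODEs [12]–[14]. More generally, it preserves stability when the ODE has a convex Lyapunov function [15] or is contracting [16]. Chen and Li [1] proposed A-stability as the underlying principle. They call a discretization stable if it keeps the rate of its ODE, argue from the spectrum when the objective is quadratic, and state that the nonlinear case is analogous.

This raises a basic question. Suppose that an ODE is linear apart from one gradient term and converges at the accelerated rate on the whole class of smooth strongly convex functions. Is there any integrator that must inherit this rate?

In this paper, we answer the question negatively for all Runge-Kutta and general linear methods. For the ODEs that we construct, Theorem 9 gives the following picture.

| Step size | Worst-case behavior |
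|---|---|
| $h\le c\sqrt\mu/L$ | Every consistent Runge-Kutta method keeps the rate of the ODE. |
| $C\sqrt\mu/L\le h\le c/\sqrt\mu$ | Every consistent method, including implicit Euler, diverges. |
| $h\ge C/\sqrt\mu$ | Implicit Euler converges, but each step has condition number of order $L/\mu$. |

For $h\le c/\sqrt L$, a single ODE defeats all methods. To our knowledge, earlier negative results concern particular families of discretizations, and it was not known that implicit Euler can fail on an ODE that converges on the whole class.

The mechanism is a dissipation-induced instability [17]. Our ODE has an orbit made of two harmonics whose effective energies have opposite signs. Numerical dissipation acts four times more strongly on the second harmonic, and can therefore feed the orbit.

Convergence of the ODE is proved with the noncausal multipliers of O'Shea [18] and Zames and Falb [19], the homotopy argument of [20], and exponential weights as in [21]. The use of commensurate frequencies is suggested by the phase limitations in [22], and rotating counterexamples appear in [9].

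Section II introduces the ODE, the integrators and the multiplier inequalities. Section III proves the main theorem, using constructions given in Section IV. Section V specializes the result to standard methods, and Section VI discusses its scope.

## II. PROBLEM FORMULATION AND PRELIMINARY

We consider

$$\min_{x\in\mathbb R^d}f(x),\qquad f\in\mathcal F_{\mu,L},\tag{1}$$

where $\mathcal F_{\mu,L}$ is the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, in any dimension. Put $\kappa=L/\mu$. Our equations are translation invariant, so we assume that the minimizer is $0$ and that $f(0)=0$.

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the integrator, and they are absolute when no integrator is involved. Coefficient matrices act on tuples of vectors through the Kronecker product.

### A. THE HEAVY-BALL EQUATION WITH MEMORY

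The ODE is built from one fixed rational function, which is constructed in Section IV.

**Lemma 1:** There are $D>0$ and a real rational function

$$Z(s)=s^2+a_1s+a_0+H_1(sI-H)^{-1}H_2,\tag{2}$$

with $H\in\mathbb R^{7\times7}$ Hurwitz and $(H,H_2)$ controllable, such that the following hold.

(a) $a_1>D$, and $Z(s)=a_2s^2+O(s^3)$ at $s=0$ with $a_2>0$.

(b) For $j=1,2$, we have $Z(ij)=R_j$ and $Z'(ij)=-im_jR_j$, where $R_1<0<R_2$ and $0<m_2<m_1<2m_2$.

(c) For every real $\omega\notin\{0,\pm1,\pm2\}$,

$$\omega\operatorname{Im}Z(i\omega)+D\sin^2(\pi\omega)\operatorname{Re}Z(i\omega)>0.\tag{3}$$

Call a frequency $\Omega$ *admissible* if $C_0\sqrt\mu\le\Omega\le\sqrt L$, where $C_0$ is a large absolute constant. By (a), the equation $Z(\sigma)=\mu/\Omega^2$ has a unique small positive root, and $\sigma\asymp\sqrt\mu/\Omega$. Our ODE is

$$\begin{aligned}\dot x&=v,\\ \dot v&=-\Omega\big((a_1+2\sigma)v+H_1w\big)-\nabla f(x),\\ \dot w&=\Omega\big((H-\sigma I)w+(H-\sigma I)^{-1}H_2v\big).\end{aligned}\tag{4}$$

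This is a heavy ball whose friction is a linear filter of its velocity. We write it as $\dot y=F(y)$, where $y=(x,v,w)\in(\mathbb R^d)^9$. The field $F$ is $C\sqrt L$-Lipschitz in the norm

$$|y|^2=L\|x\|^2+\|v\|^2+\|w\|^2.$$

Replacing $(t,h,v,w,f)$ by $(\Omega t,\Omega h,v/\Omega,w/\Omega,f/\Omega^2)$ reduces (4) and its discretizations to $\Omega=1$. In these *normalized units*, $L\ge1$ and $\mu=Z(\sigma)\asymp\sigma^2$. The resolvent identity gives

$$s\Big(s+a_1+2\sigma+H_1\big((s+\sigma)I-H\big)^{-1}(H-\sigma I)^{-1}H_2\Big)=Z(s+\sigma)-\mu.\tag{5}$$

Let $\varphi=f-\frac\mu2\|\cdot\|^2$, which is convex. With $e_1,e_2$ the first two unit vectors of $\mathbb R^9$, we then have

$$F(y)=\mathsf A_\sigma y-e_2\nabla\varphi(e_1^Ty),\qquad e_1^T(sI-\mathsf A_\sigma)^{-1}e_2=\frac1{Z(s+\sigma)},\tag{6}$$

where the real matrix $\mathsf A_\sigma$ is smooth in $\sigma$ near $0$.

For $\varphi=\frac K2\|\cdot\|^2$, the characteristic polynomial of (6) is $(Z(s+\sigma)+K)\det((s+\sigma)I-H)$. If $K$ is large, all its roots have real part below $-\sigma$. Indeed, $Z(s)=s^2+a_1s+O(1)$ on $\operatorname{Re}s\ge0$. If $Z(s)$ is real there, then $\operatorname{Im}s$ is bounded, and hence $Z(s)\ge-C$.

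### B. RUNGE-KUTTA AND GENERAL LINEAR INTEGRATORS

For a tuple $Y=(Y_k)$ of stages, write $\mathbf F(Y)=(F(Y_k))$. Let $\mathbf 1$ be the vector of ones.

**Definition 2:** A Runge-Kutta method with real coefficients $(A,b)$ is the recursion

$$Y=\mathbf 1y_n+hA\mathbf F(Y),\qquad y_{n+1}=y_n+hb^T\mathbf F(Y).\tag{7}$$

It is *consistent* if $b^T\mathbf 1=1$.

**Definition 3** (cf. [23]): A general linear method with real coefficients $(A,U,B,V)$ is the recursion

$$Y=U\mathbf y_n+hA\mathbf F(Y),\qquad \mathbf y_{n+1}=V\mathbf y_n+hB\mathbf F(Y).\tag{8}$$

We call it *consistent* if $1$ is a simple eigenvalue of $V$, with right and left eigenvectors $\mathbf r,\mathbf l$ such that $\mathbf l^T\mathbf r=1$, $U\mathbf r=\mathbf 1$ and $b^T\mathbf 1=1$, where $b^T=\mathbf l^TB$.

This includes consistent Runge-Kutta methods and convergent linear multistep methods. For a consistent method,

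$$A+U(e^\xi I-V)^{-1}B=\xi^{-1}\mathbf 1b^T+\mathcal S(\xi),\tag{9}$$

with $\mathcal S$ analytic near $0$. We define the real *nodes* $(t_k)=\mathcal S(0)\mathbf 1$ and the *dissipation* $\Delta=\sum_kb_kt_k$. For (7), $\Delta=b^TA\mathbf 1-\frac12$.

### C. MULTIPLIER INEQUALITIES

We use the following weighted forms of the Popov and Zames-Falb inequalities. Here $(\cdot,\cdot)$ is the inner product of $L^2(\mathbb R)$.

**Lemma 4:** Let $\varphi$ be convex with Lipschitz gradient and $\min\varphi=\varphi(0)=0$. Suppose that $\rho\geq0$ and $\tilde x=e^{\rho t}x\in H^1(\mathbb R)$. Put $\tilde g=e^{\rho t}\nabla\varphi(x)$ and $S=(\tilde g,\tilde x)$. Then $S\ge0$, and for every $T$,

$$(\tilde g,\dot{\tilde x})\ge-\rho S,\qquad \big(\tilde g,\tilde x(\cdot+T)+\tilde x(\cdot-T)\big)\le2\cosh(\rho T)S.\tag{10}$$

*Proof:* Let $P=\int e^{2\rho t}\varphi(x)\,dt$. Convexity gives $0\le P\le S$. Integration by parts gives $(\tilde g,\dot{\tilde x})=\rho S-2\rho P$. Next, multiply

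$$\langle\nabla\varphi(x(t)),x(t+T)-x(t)\rangle\le\varphi(x(t+T))-\varphi(x(t))$$

by $e^{2\rho t+\rho T}$ and integrate. We obtain $(\tilde g,\tilde x(\cdot+T))\le e^{\rho T}(S-P)+e^{-\rho T}P$. Adding the same bound for $-T$ finishes the proof. ∎

## III. CONVERGENCE ANALYSIS

We study the direct discretization of (4), started at rest as in [1].

**Algorithm 1** Direct discretization

1. Choose an admissible $\Omega$, a step size $h$ and a consistent Runge-Kutta method.
2. Set $y_0=(x_0,0,0)$.
3. Apply (7) to (4), and return the first component $x_n$ of $y_n$.

Throughout, $\rho=c_0\sqrt\mu$ for a small absolute constant $c_0$, and $\|y\|_\rho^2=\int e^{2\rho t}|y(t)|^2dt$. For the individual components $x,v,w$, the same notation refers to the Euclidean norm.

**Definition 5:** A Runge-Kutta discretization of (4) is *stable* if $|y_n|\le C\kappa^{3/4}e^{-\rho nh}|y_0|$ for all $f\in\mathcal F_{\mu,L}$ and all initial states.

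We first bound the response of the ODE to a forcing term.

**Lemma 6:** Let $f\in\mathcal F_{\mu,L}$ and let $\Omega$ be admissible. Suppose that $\dot y=F(y)+u$, that $y$ and $u$ vanish for all sufficiently negative $t$, and that $\|u\|_\rho<\infty$. Then

$$\|\dot y\|_\rho+\sqrt\mu\,\|y\|_\rho\le C\sqrt\kappa\,\|u\|_\rho.\tag{11}$$

*Proof:* The statement is invariant under scaling, so we use normalized units. Write $u=(u_x,u_v,u_w)$.

*Step 1: reduction to $u_x=0$.* Solve $\dot\xi=-\sqrt L\,\xi+u_x$ from zero, and put $\zeta=(-\xi,\sqrt L\,\xi,0)$. Then $\|\dot\zeta\|_\rho+\sqrt L\|\zeta\|_\rho\le C\|u\|_\rho$. The curve $y+\zeta$ solves the equation with forcing $u+\dot\zeta+F(y)-F(y+\zeta)$. This forcing has zero first component and norm at most $C\|u\|_\rho$. We may therefore assume $u_x=0$.

*Step 2: an a priori estimate.* Suppose that $\|y\|_\rho$ and $\|\dot y\|_\rho$ are finite. Let hats denote Fourier transforms after multiplication by $e^{\rho t}$. Put $g=\nabla\varphi(x)$, $\sigma'=\sigma-\rho$ and $s=\sigma'+i\omega$. By (5),

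$$Z(s)\hat x+\hat g=\hat u_v-H_1(sI-H)^{-1}\hat u_w.$$

The right side has $L^2$ norm at most $C\|u\|_\rho$.

Let $M=M_{\sigma'}$ and $\nu_0\in(0,1]$ be as in Lemma 11 below, and choose $c_0$ so that $\rho\le\nu_0\sigma/4$. Apply Lemma 4 with $T=2\pi$ and $T=\pi/2$. By Plancherel's theorem,

$$\operatorname{Re}\int\overline{M\hat x}\cdot\hat g\,d\omega\ge(\nu_0\sigma'-\rho-C\rho^2)S\ge0.$$

Pairing the transformed equation with $M\hat x$ and using Lemma 11, we get $c\sigma\|s\hat x\|_2^2\le C\|s\hat x\|_2\|u\|_\rho$. Hence

$$\|v\|_\rho+\sigma\|x\|_\rho\le CE,\qquad E:=\|u\|_\rho/\sigma.\tag{12}$$

The constant is the same for all $\varphi$ as in Lemma 4.

*Step 3: finiteness.* Let $\varphi^\tau=(1-\tau)\frac K2\|\cdot\|^2+\tau\varphi$ for $\tau\in[0,1]$, with $K$ large as in Section II-A. Call $\tau$ good if the system with $\varphi^\tau$ has $\|x\|_\rho<\infty$ for every forcing under consideration.

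The value $0$ is good. For good $\tau$, the norms $\|y\|_\rho$ and $\|\dot y\|_\rho$ are also finite, because $y$ solves the linear system for $\tau=0$ with a forcing of finite norm. Thus (12) applies.

Let $\tau_0$ be good. Up to time $T$, a solution for $\tau$ agrees with the solution for $\tau_0$ whose forcing is $u+e_2(\nabla\varphi^{\tau_0}-\nabla\varphi^\tau)(x)$, cut off at $T$. By (12),

$$\|x1_{t\le T}\|_\rho\le C\sigma^{-2}\big(\|u\|_\rho+(K+L)|\tau-\tau_0|\,\|x1_{t\le T}\|_\rho\big).$$

So every $\tau$ within a fixed distance of $\tau_0$ is good. It follows that $\tau=1$ is good.

*Step 4: the other components.* Since $H$ is Hurwitz, (12) gives $\|w\|_\rho+\|\dot w\|_\rho\le CE$. Thus $\dot v=-\nabla f(x)+r$ with $\|r\|_\rho\le CE$. Pair this equation with $e^{2\rho t}\nabla f(x)$ and integrate by parts:

$$\|\nabla f(x)\|_\rho^2\le\big(\|r\|_\rho+2\rho\|v\|_\rho\big)\|\nabla f(x)\|_\rho+L\|v\|_\rho^2.$$

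Therefore $\|\dot v\|_\rho\le C\sqrt L\,E$. Since $\sqrt L/\sigma\asymp\sqrt\kappa$, (11) follows. ∎

Polyak's equation also has gain of order $\sqrt\kappa$ at the resonant frequency $\sqrt L$. In this sense, (4) is no more sensitive to forcing than the classical ODE.

**Proposition 7:** For every admissible $\Omega$ and every $f\in\mathcal F_{\mu,L}$, all solutions of (4) satisfy

$$|y(t)|\le C\kappa^{3/4}e^{-c_0\sqrt\mu\,t}|y(0)|,\qquad t\geq 0.\tag{13}$$

Every consistent Runge-Kutta method is stable for $h\le c\sqrt\mu/L$.

*Proof:* Extend $y$ linearly to zero on $[-1/\sqrt L,0]$, and by zero before that. This produces a forcing with $\|u\|_\rho\le CL^{1/4}|y(0)|$. Now (13) follows from (11) and

$$e^{2\rho t}|y(t)|^2\le2\|y\|_\rho\big(\|\dot y\|_\rho+\rho\|y\|_\rho\big).$$

For $h\sqrt L\le c$, the stage equations are uniquely solvable by contraction, and $|Y_k-y_n|\le Ch|F(y_n)|$. By consistency, the piecewise linear interpolant of the iterates satisfies $|\dot y-F(y)|\le Ch\sqrt L\,|\dot y|$.

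Extend this interpolant to negative times as before, and cut off its forcing at time $T$. With norms restricted to $t\le T$, Lemma 6 gives

$$\|\dot y\|_\rho+\sqrt\mu\|y\|_\rho\le C\sqrt\kappa\big(L^{1/4}|y_0|+h\sqrt L\,\|\dot y\|_\rho\big).$$

For $h\le c\sqrt\mu/L$, the last term can be absorbed on the left. Let $T\to\infty$ and use the same pointwise estimate. ∎

We next construct exact spiral solutions of the discretized equation.

**Proposition 8:** Use normalized units. Fix a consistent general linear method, a number $\theta\in(0,\frac14)$, and a sufficiently small $\eta\ge0$. For all sufficiently small $h,\sigma>0$, there are $f\in\mathcal F_{\mu,L_\theta}$ on $\mathbb R^4$ and a numerical solution whose stage positions satisfy $\|X_k^n\|=e^{\lambda nh}\|X_k^0\|\ne0$, where

$$\lambda=-\sigma+h\,\frac{\eta/|R_1|+\Delta(8\theta m_2-m_1)}{m_1-2\theta m_2}+O\big((h+\sigma)^2\big).\tag{14}$$

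The constant $L_\theta$ depends only on $\theta$. The implied constant depends on the method, $\theta$ and $\eta$.

*Proof:* Identify $\mathbb R^4$ with $\mathbb C^2$, keeping the real inner product. Put

$$J=\operatorname{diag}(i,2i),\qquad x^0=(1,\beta),\qquad \beta=\sqrt{\theta|R_1|/R_2}.$$

*Step 1: the objective.* Lemma 12 below gives an $\ell$-strongly convex function $\varphi_0$ with Lipschitz gradient and $\nabla\varphi_0(x^0)=-Z(J)x^0$. It is positively homogeneous of degree two, invariant under all rotations $e^{tJ}$, and $C^3$ away from $0$. The functions

$$\psi_1=|x_1|^2,\qquad\psi_2=|x_2|^2,\qquad\psi_3=\operatorname{Im}(\bar x_1^2x_2)/\|x\|$$

have the same homogeneity and invariance, and Lipschitz gradients. Their gradients at $x^0$ are $(2,0)$, $(0,2\beta)$ and $(-2i\beta,i)/\|x^0\|$. These form a basis of $(Jx^0)^\perp$.

Choose a smooth $1$-periodic function $\chi$ with $\chi'(t_k)=-1$ at all nodes. For $\tau\in\mathbb R^3$, $\omega$ near $1$ and $\alpha=\omega h$, set

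$$\varphi=\varphi_\tau+\eta\alpha^2|x_1|^2\chi\Big(\frac{\arg x_1}{\alpha}\Big),\qquad\varphi_\tau=\varphi_0+\sum_{l=1}^3\tau_l\psi_l.\tag{15}$$

We call the last term of $\varphi$ the *ripple*. Its gradient is

$$\big(\eta(2\alpha^2\chi+i\alpha\chi')x_1,\ 0\big).$$

In polar coordinates, its Hessian entries are $2\eta\alpha^2\chi$, $\eta\alpha\chi'$ and $\eta(2\alpha^2\chi+\chi'')$.

We will take $\alpha=2\pi/\lceil2\pi/h\rceil$. Then $\omega=1+O(h)$, and the ripple is globally defined and invariant under $e^{\alpha J}$. For small $\eta$ and $\tau$, the gradient of $\varphi-\varphi_0$ is $\ell/2$-Lipschitz. Thus $\varphi$ is $\ell/2$-strongly convex, and $f=\varphi+\frac\mu2\|\cdot\|^2$ belongs to $\mathcal F_{\mu,L_\theta}$.

*Step 2: the spiral equations.* Let $\Lambda=\lambda I+\omega J$, with $\lambda$ real. Homogeneity and invariance give $F(e^{h\Lambda}y)=e^{h\Lambda}F(y)$. We seek $y$ with $e_1^Ty=x^0$, together with $W=(W_k)$, $\tau$ and $\lambda$, such that

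$$Y_k=y+hW_k,\qquad W=\mathcal S(h\Lambda)\mathbf F(Y),\qquad\Lambda y=\sum_kb_kF(Y_k).\tag{16}$$

Functions of $\Lambda$ act separately on the two complex coordinates.

Given a solution of (16), put $\mathbf y_0=h(e^{h\Lambda}I-V)^{-1}B\mathbf F(Y)$. By (9), the values $\mathbf y_n=e^{nh\Lambda}\mathbf y_0$ and the stages $e^{nh\Lambda}Y$ satisfy (8).

*Step 3: solvability.* Regard $(h,\sigma,\omega)$ as independent parameters near $(0,0,1)$, and use the principal argument in (15). The first position coordinate of $Y_k$ is $1+h(e_1^TW_k)_1$. Its argument divided by $\omega h$ extends smoothly to $h=0$. Hence (16) is a $C^2$ system through $h=0$, where the ripple disappears.

At $(0,0,1)$, it has the solution

$$\tau=0,\quad\lambda=0,\quad y=y^0:=(J-\mathsf A_0)^{-1}e_2Z(J)x^0,\quad W_k=t_kJy^0.$$

Consider an element of the kernel of its Jacobian. With $\delta g=\sum_l\delta\tau_l\nabla\psi_l(x^0)$, it satisfies

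$$e_1^T\delta y=0,\qquad (J-\mathsf A_0)\delta y=-\delta\lambda\,y^0-e_2\delta g.$$

Apply $e_1^T(J-\mathsf A_0)^{-1}$, and use (6) and its derivative in $s$. This gives $\delta g=-\delta\lambda\,Z'(J)x^0$. Pairing with $Jx^0$ yields

$$\delta\lambda\,|R_1|(m_1-2\theta m_2)=0.$$

Since $m_1>m_2$, we have $\delta\lambda=0$. Then $\delta\tau$, $\delta y$ and $\delta W$ vanish in turn.

The system is square, because $(\tau,\lambda)$ replaces the four fixed real coordinates of $y$. The implicit function theorem therefore solves (16). For our choice of $\omega$, the solution is within $O(\varepsilon)$ of the one above, where $\varepsilon=h+\sigma$.

*Step 4: the growth rate.* Put

$$Y^b=\sum_kb_kY_k,\qquad X^b=e_1^TY^b,\qquad g^b=\sum_kb_k\nabla\varphi(e_1^TY_k).$$

Then $Y^b=y+h\Delta Jy^0+O(\varepsilon^2)$, so the last equation of (16) becomes

$$(\Lambda-h\Delta J^2-\mathsf A_\sigma)Y^b=-e_2g^b+O(\varepsilon^2).$$

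By (6), for $j=1,2$,

$$g^b_j=-Z(\sigma+\lambda+h\Delta j^2+ij\omega)X^b_j+O(\varepsilon^2).$$

On the other hand, the argument of $\chi$ at stage $k$ is $t_k+O(\varepsilon)$. Therefore

$$g^b=\nabla\varphi_\tau(X^b)-(i\eta h,0)+O(\varepsilon^2).$$

Pair both expressions with $JX^b$. Invariance gives $\langle\nabla\varphi_\tau(X^b),JX^b\rangle=0$. Using Lemma 1(b), we obtain

$$\frac{\eta h}{|R_1|}=m_1(\sigma+\lambda+h\Delta)-2\theta m_2(\sigma+\lambda+4h\Delta)+O(\varepsilon^2).$$

This is (14). ∎

We can now prove the main result.

**Theorem 9:** For every consistent Runge-Kutta method, there are $c,C>0$ such that the following hold.

(a) If $h\le c\sqrt\mu/L$, the discretization of (4) is stable for every admissible $\Omega$.

(b) If

$$C\frac{\sqrt\mu}{L}\le h\le\frac c{\sqrt\mu},$$

there are an admissible $\Omega$, a function $f\in\mathcal F_{\mu,L}$ on $\mathbb R^5$ and a point $x_0$ for which Algorithm 1 is uniquely defined and $\|x_n\|$ grows exponentially. For all such $h\le c/\sqrt L$, one can take $\Omega=\sqrt{L/L_0}$, where $L_0$ is an absolute constant.

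(c) For the implicit Euler method and $h\ge C/\sqrt\mu$, the quantity $\sqrt\mu\|x_n\|+\|v_n\|+\|w_n\|$ is at least halved at each step, for every admissible $\Omega$ and every $f\in\mathcal F_{\mu,L}$.

Assertion (b) also holds for every consistent general linear method, with suitable starting values and with exponential growth of the stage positions.

*Proof:* Part (a) is Proposition 7.

For (b), Lemma 1(b) gives

$$\theta_*:=\frac{m_1}{8m_2}<\frac14.$$

Apply Proposition 8 with $\theta=\theta_*$ and $\eta>0$. The term containing $\Delta$ vanishes, whatever the method. Hence, in normalized units, $\lambda\ge ch>0$ whenever $C\sigma\le h\le c$.

For Runge-Kutta methods, Lemma 13 below reaches this spiral from rest, using one extra variable. In both cases, the normalized objective lies in $\mathcal F_{\mu,L_0}$ for an absolute $L_0\ge1$. For small $h$, the stage equations are therefore uniquely solvable.

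In the original units, we have divergence on $\mathcal F_{\mu,L}$ provided that

$$L_0\Omega^2\le L,\qquad C_1\sqrt\mu/\Omega\le h\Omega\le c_1,$$

where $c_1,C_1$ depend on the method. After enlarging $C_1$, these conditions imply that $\Omega$ is admissible. The choice $\Omega=\min\{\sqrt{L/L_0},\,c_1/h\}$ satisfies them throughout the stated range.

For (c), use normalized units and assume $h\sigma\ge1$. Put $q_n=\sigma\|x_n\|+\|v_n\|+\|w_n\|$. Eliminating $v_{n+1}$ and $w_{n+1}$ with (5) gives

$$k(x_{n+1}-x_n)+\nabla f(x_{n+1})=r_n,\qquad k=Z(\sigma+1/h)-Z(\sigma).\tag{17}$$

Here $r_n$ is linear in $(v_n,w_n)$, and $\|r_n\|\le Cq_n/h$. Also $0<k\le C\sigma/h$ by Lemma 1(a).

Strong convexity gives $\mu\|x_{n+1}\|\le Cq_n/h$. Moreover,

$$v_{n+1}=(x_{n+1}-x_n)/h,\qquad \|w_{n+1}\|\le C\big(\|w_n\|/h+\|v_{n+1}\|\big).$$

Thus $q_{n+1}\le Cq_n/(h\sigma)$, which proves (c). ∎

**Remark 10:** Fix $\Omega=\sqrt{L/L_0}$ and let $\kappa$ be large. Among steps $h\le c/\sqrt L$, the best worst-case convergence factor of every consistent Runge-Kutta method, over all objectives and initial states, is $1-\Theta(\mu/L)$. Part (a) attains it. Conversely, part (b) forces $h\le C\sqrt\mu/L$, and for $f=\frac\mu2\|\cdot\|^2$ the ODE has the eigenvalue $-\sigma\Omega\asymp-\sqrt\mu$.

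The large steps in (c) do not give a cheap algorithm either. There $k\le C\mu$, so (17) is a proximal problem with condition number $(L+k)/(\mu+k)\asymp\kappa$.

## IV. CONSTRUCTION OF THE FILTER AND THE OBJECTIVE

This section proves the four lemmas used above.

*Proof of Lemma 1:* Let

$$P(s)=\frac{37}{6s^2+s+12},\qquad q_j=ij\big(1+P(ij)\big).$$

Then $q_1=1+7i$ and $q_2=1-4i$. Put $k_1=-8$ and $k_2=2$. Let $p_j$ be the square root of $q_j/k_j$ with positive real part. Both $p_j$ have negative imaginary part.

For small $\epsilon>0$, set $\delta=\epsilon^3$ and $D=(\pi\epsilon)^{-2}$, and define

$$\begin{gathered}\delta Z=GQ,\qquad G(s)=\frac{s^2(1+\delta s)}{s+\delta},\qquad Q=1+P(1+E),\\ E(s)=\sum_{j=1}^2\left(\frac{\epsilon\gamma_j}{s-ij+\epsilon p_j}+\frac{\epsilon\bar\gamma_j}{s+ij+\epsilon\bar p_j}\right).\end{gathered}\tag{18}$$

The numbers $\gamma_j\in\mathbb C$ are chosen below and stay bounded as $\epsilon\to0$.

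The common denominator of $Z$ is Hurwitz of degree seven, so a companion realization gives (2). We have $a_1=\delta^{-1}-\delta>D$ and $a_2=Q(0)/\delta^2>0$. This proves (a).

*Choice of $\gamma_j$.* For real $v$, the function $\delta Z(ij+i\epsilon v)$ extends analytically to $\epsilon=0$, with value

$$\zeta_j(v)=q_j+\frac{\gamma_j'}{p_j+iv},\qquad\gamma_j'=ijP(ij)\gamma_j.$$

We require $\operatorname{Im}\delta Z(ij+i\epsilon v)$ and its $v$-derivative to vanish at $v=0$, for $j=1,2$. These are four real affine equations for $\gamma_1,\gamma_2$.

At $\epsilon=0$, their homogeneous part is $\operatorname{Im}(\gamma_j'/p_j)=\operatorname{Re}(\gamma_j'/p_j^2)=0$. This has only the zero solution, because $\operatorname{Re}p_j>0$. So the equations have a unique solution for small $\epsilon$, and it is continuous at $\epsilon=0$. There it equals $\gamma_j'=q_j(\bar p_j-p_j)$, since this choice gives

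$$\zeta_j(v)=q_j\frac{\bar p_j+iv}{p_j+iv}=\frac{|q_j|^2/k_j+q_jv^2}{|p_j+iv|^2}.\tag{19}$$

Thus $R_j$ and $m_j$ are real, $R_j$ has the sign of $k_j$, and $\epsilon m_j\to-2\operatorname{Im}p_j/|p_j|^2>0$. Explicitly,

$$(\epsilon m_1)^2\to\frac{8(\sqrt{50}+1)}{25}=2.58\ldots,\qquad(\epsilon m_2)^2\to\frac{4(\sqrt{17}-1)}{17}=0.73\ldots$$

The ratio of these limits lies strictly between $1$ and $4$. This proves (b).

For (c), let $N(\omega)=D\sin^2(\pi\omega)$, and let $\Theta(\omega)$ be $\delta$ times the left side of (3). Since $\Theta$ is even, we consider $\omega>0$ and distinguish three regions.

*Region 1: $\omega\le\frac12$ or $\omega\ge2.9$.* We claim that $\operatorname{Re}Q(i\omega)>0>\operatorname{Im}Q(i\omega)$.

For $\omega\le\frac12$, this follows from $\operatorname{Re}P>0$, $\operatorname{Im}P\le-c\omega$, $PE=O(\epsilon)$ and $\operatorname{Im}(PE)=O(\epsilon\omega)$. For $\omega\ge2.9$, it follows from $|P|\le37/38$, $\operatorname{Im}P\le-c\omega^{-3}$ and $PE=O(\epsilon\omega^{-3})$.

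Next, $(N-i\omega)G(i\omega)$ is a positive multiple of

$$\big[(1-\delta^2)\omega^2-\delta(1+\omega^2)N\big]+i\omega\big[(1-\delta^2)N+\delta(1+\omega^2)\big].$$

Both brackets are positive, because $\delta(1+\omega^2)N\le2\epsilon\omega^2$. Hence $\Theta=\operatorname{Re}[(N-i\omega)GQ]>0$.

*Region 2: $\frac12\le\omega\le2.9$ and $|\omega-j|\ge v_0\epsilon$ for $j=1,2$.* Here $E=O(1/v_0+\epsilon)$, $G(i\omega)=i\omega+O(\delta)$, and

$$\operatorname{Re}\big[i\omega(1+P(i\omega))\big]=\frac{37\omega^2}{(12-6\omega^2)^2+\omega^2}\ge c.$$

For large $v_0$ and then small $\epsilon$, we have $\operatorname{Re}\delta Z\ge c/2$, $|\delta Z|\le C$ and $N\ge4v_0^2/\pi^2$. Fixing $v_0$ large enough gives $\Theta>0$.

*Region 3: $\omega=j+\epsilon v$ with $|v|\le v_0$.* By (19), $\Theta(j+\epsilon v)$ converges in $C^2$ to

$$j\operatorname{Im}\zeta_j+v^2\operatorname{Re}\zeta_j=\frac{v^2(d_j+v^2)}{|p_j+iv|^2},\qquad d_1=7-\frac{50}8=\frac34,\quad d_2=-8+\frac{17}2=\frac12.$$

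By construction, $\Theta$ and its derivative vanish at $v=0$. So $\Theta/v^2$ converges uniformly to a positive function. Fixing a sufficiently small $\epsilon$ proves (c). ∎

Inequality (3) degenerates at five frequencies. The next lemma shows that a shift to the right, together with a change of multiplier, makes it strict.

**Lemma 11:** There are $\nu>0$ and $\nu_0\in(0,1]$ such that

$$M_\sigma(\omega)=i\omega+\frac D2(1-\cos2\pi\omega)+\sigma\nu\Big(1-\cos\frac{\pi\omega}2\Big)+\sigma\nu_0$$

satisfies, for all small $\sigma>0$ and all $s=\sigma+i\omega$,

$$\operatorname{Re}\big(\overline{M_\sigma(\omega)}Z(s)\big)\ge c\sigma|s|^2,\qquad|M_\sigma(\omega)|\le C|s|.$$

*Proof:* The second bound is immediate. Choose $m_2<\nu<m_1$ and $0<\nu_0<\min\{1,m_1-\nu\}$. Denote the real part in the first bound by $\Phi(\sigma,\omega)$. It is even in $\omega$. By (3), $\Phi(0,\omega)\ge0$, with equality only at $0,\pm1,\pm2$.

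For $j=1,2$, we have $1-\cos(\pi j/2)=j$, and hence

$$\partial_\sigma\Phi(0,j)=R_j\big(j(\nu-m_j)+\nu_0\big)>0.$$

This proves the bound near $\omega=\pm1,\pm2$. Near $s=0$, Taylor expansion gives

$$\Phi(\sigma,\omega)-\Phi(0,\omega)=\sigma\Big(a_2\big((2-\nu_0)\omega^2+\nu_0\sigma^2\big)+O(|s|^3)\Big),$$

which proves it there. For large $|\omega|$, we have $\Phi\ge(a_1-D-C\sigma)\omega^2-C|\omega|$. On the remaining compact set, $\Phi(0,\omega)$ has a positive minimum, and continuity applies. ∎

The spiral requires the gradient to act with a negative coefficient on the second harmonic. This is compatible with convexity when $\theta<\frac14$.

**Lemma 12:** Let $J$ and $x^0$ be as in Proposition 8, and let $r\ge3$. There is a strongly convex function $\varphi_0$ on $\mathbb C^2$, with Lipschitz gradient, such that

$$\nabla\varphi_0(x^0)=(|R_1|,-R_2\beta).$$

It is positively homogeneous of degree two, invariant under $e^{tJ}$, and $C^r$ away from $0$.

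*Proof:* Since $\theta<\frac14$, there is $\ell>0$ such that $A_1=|R_1|-2\ell$ and $A_2=(R_2+2\ell)\beta^2$ satisfy $A_1>4A_2$. Put $g=(|R_1|,-R_2\beta)-2\ell x^0$. Then

$$\langle e^{tJ}g,x^0\rangle=A_1\cos t-A_2\cos2t\le A_1-A_2-(A_1-4A_2)(1-\cos t).$$

This function has a positive maximum, attained only at $t=0$ modulo $2\pi$. For an integer $p>r$, define

$$n_p(x)=\left(\int_{-\pi}^{\pi}\langle e^{tJ}g,x\rangle_+^p\,dt\right)^{1/p}.$$

The function $n_p$ is convex, positively homogeneous and invariant. It is positive for $x\ne0$, because a nonzero trigonometric polynomial with mean zero takes positive values. It is therefore $C^{p-1}$ away from $0$.

By the symmetry $t\mapsto-t$, both coordinates of $\nabla n_p(x^0)$ are real. As $p\to\infty$, the integral concentrates at $t=0$, so $\nabla n_p(x^0)\to g$. For large $p$, we can thus choose $\ell_1,\ell_2>\ell/2$ such that

$$\varphi_0(x)=\frac{n_p(x)^2}{2n_p(x^0)}+\ell_1|x_1|^2+\ell_2|x_2|^2$$

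has the required gradient at $x^0$. This function is $\ell$-strongly convex, and its Hessian is bounded by homogeneity. ∎

It remains to reach the spiral from rest. We use an additional coordinate as a clock.

**Lemma 13:** Consider a Runge-Kutta method in Proposition 8, with $\theta=\theta_*$. For small $h$ and $\sigma$, there are $\tilde f\in\mathcal F_{\mu,L_0}$ on $\mathbb R^4\times\mathbb R$ and a numerical solution started at rest whose $\mathbb R^4$ block eventually follows a positive multiple of the spiral. The constant $L_0$ is absolute.

*Proof:* *The clock.* Let $z(t)$ solve (4) with $\Omega=1$, $\sigma=0$ and objective $Kz^2/2$, starting at rest from $z(0)=1$. For large $K$, this linear system is exponentially stable.

The vector $w-H^{-1}H_2z$ solves a stable linear equation driven by $z$. Hence $\|w\|\le C\sup|z|$, with $C$ independent of $K$. Variation of constants in $\ddot z+a_1\dot z+Kz=-H_1w$ gives

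$$|z(t)|\le(1+C/K)e^{-a_1t/2}+CK^{-1/2}(1-e^{-a_1t/2})\sup|z|.$$

For large $K$, it follows that $\sup|z|\le2$, and then that $|z(t)|<1$ for $t\ge K^{-1/2}$. Also $z(t/\sqrt K)\to\cos t$ in $C^2[0,1]$, so $\ddot z<0$ on $[0,K^{-1/2}]$.

Fix such a $K\ge2$. Since $z(t)\to0$, there is $T>0$ with

$$z(T)>0,\qquad\dot z<0\text{ on }(0,T],\qquad z(t)\le z(T)\text{ for }t\ge T.$$

*The steering force.* The pair $(\mathsf A_0,e_2)$ is controllable. Indeed, $v$ controls $(x,w)$ because $(H,H_2)$ is controllable and $H$ is invertible, and the force controls $\dot v$.

Let $\mathcal B$ be the closed Euclidean unit ball about $y^0$. For $y'\in\mathcal B$, choose a continuous force, depending linearly on $y'$, that steers the linear system from $0$ to $y'$ in time $T$. Adding $\nabla\varphi_0(x(t))$ to this force steers

$$\dot y=\mathsf A_0y+e_2\big(u-\nabla\varphi_0(x)\big)$$

along the same path.

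After a fixed cutoff and mollification, we obtain smooth forces $u_{y'}$ whose endpoints are within $\frac14$ of $y'$. They are supported in one compact subinterval of $(0,T)$ and depend continuously on $y'$ in $C^2$. Use the change of variable $z=z(t)$ to regard them as functions of $z$, extended by zero.

*The coupled objective.* Let $\Pi:\mathbb R^4\to\mathbb R^4$ be smooth, compactly supported, and equal to the identity near $0$. With $f$ from Proposition 8, put

$$\tilde f(x,z)=f(x)+\frac K2z^2-\varepsilon\langle u_{y'}(z),\Pi(x)\rangle.$$

For small $\varepsilon>0$, this function belongs to $\mathcal F_{\mu,L_0}$ and has minimizer $0$. Start the method at rest from $(x,z)=(0,1)$, and divide the state of the $\mathbb R^4$ block by $\varepsilon$.

In these variables, the vector fields are uniformly Lipschitz. As $\varepsilon,h,\sigma\to0$, they converge locally uniformly to the field of the clock and the steered system, uniformly in $y'$.

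Let $\mathcal E(y')$ be the rescaled state of the $\mathbb R^4$ block at step $\lceil T/h\rceil$. It is continuous in $y'$. By Gronwall's inequality, $\|\mathcal E(y')-y'\|\le\frac12$ for small $\varepsilon,h,\sigma$.

The initial state $y^{\rm sp}=h\Lambda(e^{h\Lambda}-I)^{-1}y$ of the spiral tends to $y^0$ as $h,\sigma\to0$. So $y'\mapsto y'-\mathcal E(y')+y^{\rm sp}$ maps $\mathcal B$ into itself. Brouwer's theorem gives $y'$ with $\mathcal E(y')=y^{\rm sp}$.

Finally, the uncoupled clock is an exponentially stable linear system. Its numerical solution and stages therefore stay uniformly close to $z(t)$ at all later times, and so remain below the support of $u_{y'}$. The coupling never acts again. By homogeneity, the $\mathbb R^4$ block follows $\varepsilon$ times the spiral. ∎

## V. EXAMPLES

### A. STANDARD INTEGRATORS

Formula (14) shows why each familiar method fails.

| Method | $\Delta$ | Choice giving divergence |
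|---|---|---|
| Explicit Euler | $-1/2$ | $\theta<\theta_*$, $\eta=0$ |
| Implicit Euler, extragradient | $1/2$ | $\theta_*<\theta<1/4$, $\eta=0$ |
| Gauss, Radau and BDF methods of order at least two | $0$ | $\eta>0$ |

For the filter (18), $\theta_*\to0.234\ldots$ as $\epsilon\to0$. On quadratic objectives, every A-stable consistent Runge-Kutta method converges on (4) for all $h>0$. The failure of these methods is thus purely nonlinear.

### B. THE IMPLICIT EULER METHOD

Implicit Euler needs no ripple: its own dissipation drives the spiral. Bounds on higher derivatives do not remove this instability.

To see this, replace $n_p^2$ in Lemma 12 by $\Gamma(n_p^2)$, where $\Gamma$ is smooth, convex, zero near $0$, and of slope one beyond a small threshold. Cut off $\psi_3$ near the origin as well. The spiral of Proposition 8 is unchanged. The objective remains strongly convex, and its derivatives of orders $2,\dots,r$ are globally bounded, uniformly in $h$ and $\sigma$. Here $r$ is any prescribed integer.

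The example also limits the usual way of proving rates for ODEs.

**Corollary 14:** For large $\kappa$, there are an admissible $\Omega$ and $f\in\mathcal F_{\mu,L}$ such that (4) satisfies (13), but no differentiable, convex, coercive function of the state is nonincreasing along all its solutions.

*Proof:* If $\mathcal V$ were such a function, the implicit Euler iterates would satisfy

$$\mathcal V(y_{n+1})-\mathcal V(y_n)\le h\langle\nabla\mathcal V(y_{n+1}),F(y_{n+1})\rangle\le0.$$

They would then be bounded, contrary to Theorem 9(b). ∎

## VI. CONCLUSION AND DISCUSSION

We have shown that an accelerated rate for an ODE, valid on all smooth strongly convex functions in all dimensions, does not by itself give an accelerated algorithm through any fixed Runge-Kutta or general linear method. A-stability, L-stability, algebraic stability and high order do not change this. On the equations (4), implicit Euler has the same small-step threshold as explicit Euler, up to a constant. Its success on the classical ODEs comes from their additional structure, such as a convex Lyapunov function.

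The equations (4) were designed for this purpose, and their constants are not optimized. The bad objective depends on the method and the step size. The theorem rules out a general transfer principle; it does not say that a given method fails on a particular ODE such as the time-dependent equation of [1].

Variable step sizes are not covered. Neither are additive methods that treat the gradient and the linear terms differently, a class that contains Nesterov's method [10]. Whether one of them preserves acceleration for every such ODE is a natural next question.
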